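# Margin Bounds from a Perceptron That Guesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** McAllester's margin bound for unit-norm linear classifiers is independent of the dimension, has small explicit constants, and covers both the realizable and the unrealizable case. Its known proofs pass through the PAC-Bayesian theorem and a Gaussian posterior. This paper gives an elementary proof with the same constants, using only the perceptron's one-step inequality and the Chernoff bound. If some large-margin classifier overfits a sample, then a perceptron making a few random updates has a noticeable chance of overfitting it too. But that perceptron sees too little of the sample to overfit often. Comparing the two probabilities gives the bound.

## 1 Introduction

A margin bound controls the error rate of a linear classifier by the fraction of training points that it fails to classify with room to spare. Let $D$ be a distribution on pairs $\langle x,y\rangle$, where $x\in R^d$ is a unit vector and $y\in\{-1,1\}$. Only the product $z=yx$ matters, so we regard $D$ as a distribution on unit vectors $z$. Let $S$ consist of $m$ independent draws from $D$, and write $z\sim S$ for a uniformly chosen entry of $S$. For any $v\in R^d$, any threshold $\theta$, and $W$ equal to $D$ or $S$, put

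$$\ell_\theta(v,W)=\mathrm P_{z\sim W}[\,v\cdot z\le\theta\,].$$

For a unit vector $w$ and a margin $\gamma>0$, the goal is to bound the error rate $\ell_0(w,D)$ using $\ell_\gamma(w,S)$ and $k=m\gamma^2$.

Rademacher complexity bounds the difference between these two losses by a quantity of order $1/\sqrt k$ [1]. McAllester [9, bound (3)], building on Langford and Shawe-Taylor [6], proved a bound that improves as the training loss decreases. Write $\ln^+x=\max(0,\ln x)$ and fix $\delta\in(0,1)$. With probability at least $1-\delta$, every unit vector $w$ and every $\gamma>0$ satisfy

$$\ell_0(w,D)\le \ell_\gamma(w,S)+2\sqrt{\frac{2\left(\ell_\gamma(w,S)+\frac4k\right)\ln^+\frac k4}{k}}+\frac{8\left(1+\ln^+\frac k4\right)}{k}+O\left(\sqrt{\frac{\ln m+\ln\frac1\delta}{m}}\right).\tag{1}$$

We give a new proof of (1), with the explicit last term $3\sqrt{\ln(m^3/\delta)/m}$.

The simplest earlier proof we know of a bound of this kind is that of Biggs and Guedj [3]. They use a shifted Gaussian posterior where [9] uses a truncated one, and they state their bound with $\ln m$ in place of $\ln^+(k/4)$. Their argument rests on the PAC-Bayesian theorem, and hence on an exponential moment bound, a change of measure inequality and the joint convexity of relative entropy. It then needs the divergence between two Gaussians, a Gaussian tail bound, and a passage from the Gibbs classifier back to $w$. Larsen and Schalburg [7] obtain the optimal rate by a much longer argument. Their constant is unspecified, so their result does not imply (1).

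The present proof needs no PAC-Bayesian theorem, Gaussians or relative entropy, and no symmetrization or covering numbers. It expands $\|v\pm z-u\|^2$, applies one binomial tail bound, and takes union bounds. It also explains the constants in (1). The perceptron needs $4/\gamma^2$ useful updates, and a random guess is useful with probability at least about $4/k$. The complexity term $(4/\gamma^2)\ln(k/4)$ is the logarithmic cost of guessing right every time.

The ingredients have a long history. The perceptron analysis is Novikoff's [11]. Testing a hypothesis on the sample points it did not use is the sample compression argument of Littlestone and Warmuth [8]. Graepel, Herbrich and Williamson [4] combined the two (see also [10]), but their bound concerns the perceptron's own output rather than every $w$. The closest earlier method is that of Zhang [14], who turns mistake bounds into covering numbers. This handles every $w$, at the price of symmetrization and larger constants. A threshold halfway across the margin is used in [12, 6]. Guessing the mistakes of an online learner appears in [2], and a random walk that approaches an unseen solution by luck appears in [13]. What we believe to be new is the walk of Section 3, which chooses between adding a training point and subtracting a fresh point by consulting the *true* loss alone.

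## 2 The Binomial Tail Bound

Let $B(M,q,j)$ be the probability of at most $j$ successes in $M$ independent trials with success probability $q$. This is nonincreasing in $M$ and in $q$. We need the following standard form of the Chernoff bound, whose short proof is in the appendix.

**Lemma 1 (Chernoff).** *If $j,r>0$ and $Mq\ge j+\sqrt{2jr}+r$, then $B(M,q,j)\le e^{-r}$.*

## 3 Random Perceptron Classifiers

We rescale $w$ to $u=2w/\gamma$, so that the margin becomes $2$. Throughout this section, fix an integer $n$ with $1\le n<m$ and numbers $p,q\in[0,1]$, and let $\epsilon=n/m$. Call the sample $S$ *bad* if some $u\in R^d$ satisfies

$$\|u\|^2<n+1,\qquad \ell_2(u,S)\le p-\epsilon,\qquad \ell_0(u,D)\ge q+\epsilon.\tag{2}$$

**Theorem 1.** *The probability that $S$ is bad is at most $(n+1)\,\epsilon^{-n}\,B(m-n,q,mp)$.*

To prove this, start at $v_0=0$ and take $n$ random steps, with a new draw at each step:

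$$v_{t+1}=\begin{cases}v_t-z\ \text{ with } z\sim D&\text{if }\ell_1(v_t,D)<q,\\ v_t+z\ \text{ with } z\sim S&\text{otherwise.}\end{cases}$$

The walk exists only in the analysis, so it is free to use $D$. Say that a vector $v$ *overfits* if $\ell_1(v,D)\ge q$ and $\ell_1(v,S)\le p$. Let $F$ be the event that at least one of $v_0,\dots,v_n$ overfits. We estimate the probability of $F$ in two ways.

**Lemma 2.** $\mathrm P(F)\le(n+1)\,B(m-n,q,mp)$.

*Proof.* Draw in advance, independently of $S$, one point from $D$ and one uniform sample index for each step. Condition on these draws and on the sample points at the chosen indices. This determines $v_0,\dots,v_n$, because the choice between the two moves depends only on $v_t$ and $D$. At least $m-n$ sample points remain, and they are still independent draws from $D$.

If $\ell_1(v_t,D)\ge q$, then each remaining point satisfies $v_t\cdot z\le1$ with probability at least $q$. For $v_t$ to overfit, at most $mp$ of them may do so. Thus each $v_t$ overfits with probability at most $B(m-n,q,mp)$. □

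**Lemma 3.** *If $S$ is bad, then $\mathrm P(F\mid S)\ge\epsilon^n$.*

*Proof.* Fix $S$ and a vector $u$ satisfying (2). We claim that from any $v$ that does not overfit, the next step lowers the squared distance to $u$ by at least $1$ with probability at least $\epsilon$. We use the identity

$$\|v\pm z-u\|^2=\|v-u\|^2\pm2(v-u)\cdot z+1.$$

- If $\ell_1(v,D)<q$, the walk subtracts $z\sim D$. With probability at least $\ell_0(u,D)-\ell_1(v,D)\ge\epsilon$ we have both $u\cdot z\le0$ and $v\cdot z>1$. Then $(v-u)\cdot z>1$.
- Otherwise the walk adds $z\sim S$, and $\ell_1(v,S)>p$ because $v$ does not overfit. With probability at least $\ell_1(v,S)-\ell_2(u,S)\ge\epsilon$ we have both $v\cdot z\le1$ and $u\cdot z>2$. Then $(v-u)\cdot z<-1$.

This proves the claim. So with probability at least $\epsilon^n$, each of the $n$ steps either starts at an overfitting vector or lowers the squared distance by at least $1$. In that case either one of $v_0,\dots,v_{n-1}$ overfits, or $\|v_n-u\|^2<1$. In the latter case no further decrease by $1$ is possible, so the claim shows that $v_n$ overfits. □

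Lemma 3 and Markov's inequality show that $S$ is bad with probability at most $\epsilon^{-n}\mathrm P(F)$. Together with Lemma 2, this proves Theorem 1.

## 4 Arbitrary Linear Classifiers

It remains to choose $p$ and $q$. For $a\in[0,1]$ and $\epsilon>0$ define

$$\eta=\frac{\ln(m^3/\delta)}m,\qquad \Delta=\epsilon\ln^+\frac1\epsilon+\eta,\qquad b(a,\epsilon)=a+3\epsilon+\sqrt{2(a+\epsilon)\Delta}+\Delta .$$

**Theorem 2.** *With probability at least $1-\delta$, every unit vector $w$ and every $\gamma>0$ satisfy*

$$\ell_0(w,D)\le b\big(\ell_\gamma(w,S),\,4/k\big).\tag{3}$$

*Proof.* Consider the pairs $n\in\{1,\dots,m-1\}$ and $a\in\{0,\frac1m,\dots,1\}$ with $b(a,n/m)\le1$. For each pair take $\epsilon=n/m$, $p=a+\epsilon$ and $q=b(a,\epsilon)-\epsilon$. Then

$$(m-n)q\ \ge\ m(q-\epsilon)\ =\ mp+\sqrt{2(mp)(m\Delta)}+m\Delta .$$

Lemma 1 gives $B(m-n,q,mp)\le e^{-m\Delta}=\epsilon^n\delta/m^3$. By Theorem 1, $S$ is bad for this pair with probability at most $\delta/m^2$. There are fewer than $m^2$ pairs, so with probability at least $1-\delta$ it is bad for none of them.

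Now suppose that $w$ and $\gamma$ violate (3), and let $a=\ell_\gamma(w,S)$. Then $b(a,4/k)<1$. This forces $4/k<1/3$ and $a<1$, and the latter forces $\gamma<1$. Hence $n=\lfloor4/\gamma^2\rfloor$ satisfies $1\le n<m$. Since $b(a,\cdot)$ is increasing on $(0,1/e]$, we have

$$b(a,n/m)\le b(a,4/k)<\ell_0(w,D)\le 1.$$

So $u=2w/\gamma$ satisfies (2) for the pair $(n,a)$, and $S$ is bad for that pair. □

**Corollary 1 (McAllester's bound).** *Bound (1) holds with $3\sqrt\eta$ as its last term.*

*Proof.* Write $a=\ell_\gamma(w,S)$, $\epsilon=4/k$ and $L=\ln^+(1/\epsilon)$. The claimed bound is

$$\ell_0(w,D)\le a+\sqrt{2(a+\epsilon)\epsilon L}+2\epsilon(1+L)+3\sqrt\eta .$$

We may assume that the right side is below $1$, so $a+\epsilon<1$ and $\eta<1$. Also $L\ge1$, because $2\epsilon(1+L)$ increases with $\epsilon$ and already exceeds $1$ at $\epsilon=1/e$. Splitting the square root in (3) gives

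$$\ell_0(w,D)\le a+\sqrt{2(a+\epsilon)\epsilon L}+\epsilon(3+L)+\sqrt{2\eta}+\eta .$$

Finally, $3+L\le2(1+L)$ and $\sqrt{2\eta}+\eta\le3\sqrt\eta$. □

This completes the proof of (1).

On the way to (1), McAllester states a sharper implicit bound for a grid of margins [9, formula (20)]. We did not need it, but the same walk with different step sizes proves it too. Let $KL(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$ and

$$R_\gamma=\frac{4\ln^+(k/4)}{\gamma^2}+\frac72\ln m+\ln\frac1\delta+3 .$$

**Theorem 3.** *With probability at least $1-\delta$, the following holds for every unit vector $w$ and every $\gamma=\sqrt i/m$ with $i\in\{1,\dots,m^2\}$. If $p=\ell_\gamma(w,S)+4/k$ is below $1$, and $q\in(p,1)$ solves $KL(p\|q)=R_\gamma/m$, then $\ell_0(w,D)\le q+4/k$.*

This is McAllester's formula with $m$ in place of $m-1$, and it is proved in the appendix. The paper [9] also bounds the loss of its truncated Gaussian Gibbs classifier. That classifier plays no role here, and we do not treat it.

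## 5 Appendix: Proofs of the Tail Bound and the Implicit Bound

*Proof of Lemma 1.* Let $X$ be the number of successes. For $s\ge0$, Markov's inequality applied to $e^{-sX}$ gives

$$B(M,q,j)\le e^{sj}(1-q+qe^{-s})^M\le\exp\big(sj-Mq(1-e^{-s})\big).\tag{4}$$

Take $s=\sqrt{2r/j}$ and $c=1+s+s^2/2$. Then $Mq\ge jc$ and $e^{-s}\le1/c$, so the exponent is at most $sj-j(c-1)=-r$. □

The rest of the appendix is not used in the proof of (1). For $0<p<q<1$, taking $e^s=\frac{q(1-p)}{p(1-q)}$ in the first inequality of (4) gives the familiar bound [5]

$$B(m,q,mp)\le e^{-m\,KL(p\|q)}.\tag{5}$$

*Proof of Theorem 3.* Fix $\gamma$, and let $N=4/\gamma^2$ and $\epsilon=N/m=4/k$. Fix $a\in\{0,\frac1m,\dots,\frac{m-1}m\}$ with $p=a+\epsilon<1$, and let $q$ be as in the theorem. Call $S$ bad if some unit vector $w$ has $\ell_\gamma(w,S)=a$ and $\ell_0(w,D)>q+\epsilon$. We may assume $q+\epsilon<1$, since otherwise no sample is bad. Define $\alpha>\beta>0$ by

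$$e^{-\alpha^2}=\epsilon(1-q),\qquad e^{-\beta^2}=\frac{\epsilon}{1-q}.$$

Say now that $v$ overfits if $\ell_\beta(v,D)\ge q$ and $\ell_\beta(v,S)\le p$. The walk starts at $0$ and moves from $v$ as follows.

- If $\ell_\beta(v,D)<q$, it subtracts $\beta z$, where $z$ is drawn from $D$ repeatedly until $v\cdot z>\beta$.
- Otherwise it tosses a coin and halts with probability $q$. If it does not halt, it adds $\alpha z$ with $z\sim S$.

Let $F$ be the event that the walk visits an overfitting vector after at most $N$ additions.

*Upper bound on $\mathrm P(F)$.* Fix an integer $j$ with $0\le j\le N$, and note that $N<m$. Among the vectors visited after exactly $j$ additions, at most one has $\ell_\beta(v,D)\ge q$. It is reached only if the first $j$ coins say to continue. It is determined by the walk's own randomness and the sample points at the first $j$ chosen indices. Conditioning as in Lemma 2, the probability that it exists and overfits is at most

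$$(1-q)^jB(m-j,q,mp)\le B(m,q,mp).$$

This inequality holds because the left side is the probability that $m$ trials begin with $j$ failures and contain at most $mp$ successes. Summing over $j$ and using (5) gives $\mathrm P(F)\le(N+1)e^{-R_\gamma}$.

*Lower bound on $\mathrm P(F\mid S)$.* Let $S$ be bad with witness $w$, and put $u=(\alpha+\beta)w/\gamma$. Then

$$\|u\|^2\le2(\alpha^2+\beta^2)/\gamma^2=N\ln(1/\epsilon).$$

Suppose that $v$ does not overfit.

- If $\ell_\beta(v,D)<q$, the subtracted point has $u\cdot z>0$ with probability at most $(1-q-\epsilon)/(1-q)$. So with probability at least $e^{-\beta^2}$ we have $(v-u)\cdot z>\beta$, and $\|v-u\|^2$ falls by at least $\beta^2$.
- Otherwise $\ell_\beta(v,S)>a+\epsilon$. So with probability at least $(1-q)\epsilon=e^{-\alpha^2}$ the walk continues with a point satisfying $v\cdot z\le\beta$ and $u\cdot z>\alpha+\beta$. Then $\|v-u\|^2$ falls by at least $\alpha^2$.

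In each case the squared distance falls by at least some $c\in\{\alpha^2,\beta^2\}$ with probability at least $e^{-c}$. By induction on $\lfloor\|v-u\|^2/\beta^2\rfloor$, the walk from any $v$ reaches an overfitting vector by such moves alone with probability at least $e^{-\|v-u\|^2}$. Starting from $0$, such a run makes at most $\|u\|^2/\alpha^2\le N$ additions, since $\alpha^2\ge\ln(1/\epsilon)$. Hence $\mathrm P(F\mid S)\ge\epsilon^N$.

*Conclusion.* The sample is bad with probability at most

$$(N+1)\,\epsilon^{-N}e^{-R_\gamma}=(N+1)\,e^{-3}m^{-7/2}\delta .$$

For $\gamma^2=i/m^2$ we have $N+1\le5m^2/i$, and $\sum_{i\le m^2}1/i\le1+2\ln m\le4\sqrt m$. Summing over $i$ and the at most $m$ values of $a$ bounds the total failure probability by $20e^{-3}\delta<\delta$. □
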